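# Testing for dispersion parameter change in diffusion processes when almost all observations are outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the dispersion parameter of a diffusion process, and testing for a change in it, from $n$ high-frequency observations. Each observation is genuine with probability $q$ and is otherwise replaced by a draw from an arbitrary unknown distribution. The probability $q$ is unknown and may tend to zero. We prove that the optimal rate for both problems is $(nq)^{-1/2}+(nq^2)^{-1}$, with no logarithmic factor. Thus the parameter can be estimated consistently exactly when the number of genuine observations is of larger order than $\sqrt n$. The detection rate is attained by a CUSUM test that keeps its Brownian bridge null limit under the contamination. When the number of genuine observations exceeds $n^{2/3}$ by a power of $\log n$, a second test is asymptotically equivalent to the CUSUM of squares test of an oracle who knows which observations are outliers.

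## 1 Introduction

The dispersion parameter of a diffusion process determines its volatility, and its constancy is usually checked before a fitted model is used. Tests and change point estimators based on discrete observations are given by De Gregorio and Iacus (2008), Song and Lee (2009), and Iacus and Yoshida (2012). They are built from squared increments, so a few outliers can decide their outcome.

Song (2019) proposed a CUSUM test that trims the squared residuals of the robust fit of Lee and Song (2013). Its null limit is proved for clean data, and its robustness is supported by simulations with up to 5% of outliers. Nakagawa and Shimizu (2026) likewise prove limit theorems for clean data, and study outliers through influence functions and simulation. Eguchi and Masuda (2025) prove limit theorems under contamination for a general volatility model, with a number of jumps and spikes that stays bounded as $n$ grows. These works leave open how many outliers a test for dispersion change can withstand, and how much power the outliers must cost.

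We answer both questions for independent replacement outliers (Martin and Yohai (1986)), the time series version of Huber's contamination model. Nothing is assumed about the outlier distribution. With $nq$ the expected number of genuine observations, the results are as follows.

| Genuine observations | Optimal estimation error and smallest detectable change |
|---|---|
| $nq=O(n^{1/2})$ | do not tend to zero |
| $n^{1/2}\ll nq\le n^{2/3}$ | of order $(nq^2)^{-1}$ |
| $nq\ge n^{2/3}$ | of order $(nq)^{-1/2}$ |
| $nq\ge n^{2/3}(\log n)^{27}$ | the same as with known outliers, including the constant |

For independent data, a fixed fraction of arbitrary outliers already rules out consistent estimation of a variance (Chen et al. (2018)). Here the fraction may tend to one. To our knowledge, neither the rate nor a valid test in this range was known.

The closest work outside robust statistics concerns paths hidden in noise. Arias-Castro et al. (2006) detect a smooth curve of regularity $\alpha$ in uniform clutter from about $n^{1/(1+\alpha)}$ points, which formally gives $n^{2/3}$ at $\alpha=1/2$. Arias-Castro et al. (2008) detect a path in a noisy graph. For a random walk in Gaussian images, Kim and Lamacraft (2024) predict from scaling arguments and numerics that the tracking error is the inverse square of the signal strength; see also Gerbino et al. (2026). That prediction corresponds to our scale $(nq^2)^{-1}$. These papers concern finding the path in noise of a specified form. Inference on the dispersion needs more, because tracking errors bias the realized variance of a recovered path. We avoid this bias with residuals that are exactly centered whatever the outlier distribution and however poor the tracking.

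Several known ideas are used. The tracker is an exponential weights scheme of the kind studied by Herbster and Warmuth (1998). The residuals combine martingale estimating functions (Bibby and Sørensen (1995)) with the removal of a fixed effect by differencing (Anderson and Hsiao (1981)). The lower bound cuts the path into bridges, as in Bibinger et al. (2016). It then uses a chaos expansion familiar from directed polymers (Alberts et al. (2014)) and an inequality of Glaeser (1963).

Section 2 gives the procedures and the theorems, Section 3 concludes, and Section 4 contains the proofs.

## 2 Main Results

Write $v=\sigma^2$ for the squared dispersion, and consider
$$dX_t=a(X_t)\,dt+\sqrt{v(t)}\,dW_t,\qquad X_0=0,\qquad 0\le t\le1,$$
where $W$ is a standard Wiener process, $v(t)=v_1$ for $t\le t^*$, and $v(t)=v_2$ for $t>t^*$. We observe
$$Y_i=B_iX_{i/n}+(1-B_i)V_i,\qquad i=1,\dots,n,$$
and test
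$$H_0:\ v_1=v_2=v\qquad\text{vs.}\qquad H_1:\ v_1\ne v_2 .$$
The following conditions are assumed throughout.

**A1.** The drift $a$ is Lipschitz continuous and $t^*\in(0,1)$. Both are fixed and unknown. The values $v_1,v_2$ lie in a known interval $[\underline v,\overline v]$ with $0<\underline v<\overline v$.

**A2.** The $B_i$ are i.i.d. Bernoulli with success probability $q\in(0,1]$, the $V_i$ are i.i.d. with law $G$, and $W$, $(B_i)$, $(V_i)$ are independent.

The unknown quantities $q,G,v_1,v_2$ may depend on $n$ in any way. In particular, $G$ may have atoms or be concentrated where the path lies. An index $i$ is called *genuine* if $B_i=1$. Put
$$r_n=\frac1{\sqrt{nq}}+\frac1{nq^2}.$$

### 2.1 A rate-optimal CUSUM test

The procedure has one tuning parameter, an integer $L\ge4$.

**Step 1: pilot sample.** Let $n_0=\lfloor n/L\rfloor$. Let $\tilde q$ be the Kolmogorov distance between the empirical distributions of $Y_1,\dots,Y_{n_0}$ and $Y_{n_0+1},\dots,Y_{2n_0}$. Let $\hat H$ be the empirical distribution of $Y_{2n_0+1},\dots,Y_{3n_0}$. Write $\tilde r$ for $r_n$ with $q$ replaced by $\tilde q$, and set
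$$N=\lceil L^{-12}\tilde r^{-2}\rceil,\quad m=\Big\lfloor\frac{n-3n_0}{5N}\Big\rfloor,\quad k=\Big\lfloor\frac m{L^4}\Big\rfloor,\quad \Delta=\frac mn,\quad w=\frac{\sqrt\Delta}L .$$
The remaining data are divided into $N$ periods of $5m$ observations. Period $j$ contains five batches of $k$ observations:
$$Y_{j,b,l}=Y_{i(j,b)+l},\qquad i(j,b)=3n_0+(5j-4+b)m,\qquad -1\le b\le3,\quad 1\le l\le k .$$

**Step 2: tracking.** For each cell $I_x=[xw,(x+1)w)$, $x\in\mathbb Z$, put $d_l=1_{I_x}(Y_{j,0,l})-1_{I_x}(Y_{j,-1,l})$ and
$$A_j(x)=1\Big\{\sum_{l=1}^k d_l>\Big(2L\sum_{l=1}^k d_l^2\Big)^{1/2}\Big\}.$$
We say that the cell has an *alarm* if $A_j(x)=1$. Let $\rho$ be the probability on $\mathbb Z$ proportional to $(1+x^2)^{-1}$. Starting from $\pi_0=\delta_0$, define probabilities on $\mathbb Z$ by
$$\pi_j(x)=C_j^{-1}\{1+e^LA_j(x)\}\,(\pi_{j-1}*\rho)(x),\tag{1}$$
where $C_j$ is the normalizing constant. Let $\hat X_j$ be $w$ times the smallest mode of $\pi_j$.

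**Step 3: residuals.** Define
$$\phi_\theta(y)=\frac{e^{-y^2/(2+2\theta)}}{\sqrt{1+\theta}},\qquad \bar\phi_{j,b}(\theta)=\frac1k\sum_{l=1}^k\phi_\theta\Big(\frac{Y_{j,b,l}-\hat X_j}{\sqrt\Delta}\Big).$$
Locations where outliers are too dense are trimmed by
$$\chi_j=1\Big\{\int F_{\hat X_j}\,d\hat H\le L\sqrt\Delta\Big\},\qquad F_x(y)=e^{-|y-x|/\sqrt\Delta}.$$
The residual of period $j$ is
$$R_j(\theta)=\chi_j\big[\{\bar\phi_{j,3}(0)-\bar\phi_{j,2}(0)\}-\{\bar\phi_{j,2}(\theta)-\bar\phi_{j,1}(\theta)\}\big].\tag{2}$$
Let $\hat v_n$ minimize $|\sum_{j=1}^NR_j(\theta)|$ over $\Theta=[\underline v/2,2\overline v]$, and define
$$T_n=\frac{\max_{J\le N}\big|\sum_{j=1}^JR_j(\hat v_n)\big|}{\big\{\sum_{j=1}^NR_j(\hat v_n)^2\big\}^{1/2}} .$$
Whenever a step is undefined, estimators are set to $\underline v$ and test statistics to zero. We write $W^o$ for a standard Brownian bridge.

**Theorem 2.1.** *Suppose that $L\to\infty$ and $L^6r_n\to0$.*

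*(i) Under $H_0$, $\ \hat v_n-v=O_P(L^6r_n)$ and $T_n\xrightarrow{d}\sup_{0\le t\le1}|W^o_t|$.*

*(ii) If $|v_2-v_1|/(L^6r_n)\to\infty$, then $T_n\to\infty$ in probability.*

Since $L$ may grow arbitrarily slowly, every change of larger order than $r_n$ can be detected with the usual critical values. For estimation, a constant $L$ suffices.

**Corollary 2.1.** *For every $\eta>0$ there is an $L$, depending only on $\eta,a,\underline v,\overline v$, such that under $H_0$*
$$P(|\hat v_n-v|>L^7r_n)\le\eta\qquad\text{for all }n,\ q,\ G\text{ and }v .$$

**Remark 1.** The outliers make the same expected contribution to every batch, so they cancel within each brace of (2). At $\theta=v$ the two braces then have equal conditional means, because
$$E\,\phi_\theta(y+\sqrt v\,Z)=\phi_{\theta+v}(y),\qquad Z\sim N(0,1).\tag{3}$$
This holds for any value of $\hat X_j$. The tracker serves only to make the residuals informative.

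**Remark 2.** The rate has a simple interpretation. During a time $\Delta$ the path occupies a band of width $\sqrt\Delta$, which holds about $nq\Delta$ genuine points and $n\Delta^{3/2}$ outliers. The genuine points stand out when $nq\Delta\gg1+(n\Delta^{3/2})^{1/2}$, that is, when $\Delta\gg r_n^2$. The effective sample size is therefore $r_n^{-2}$. If $nq\ll n^{2/3}$, outliers can far outnumber genuine points even inside this band.

### 2.2 Lower bound

The rate cannot be improved, even if $a$, $q$, $t^*$ and $G$ are known and $G$ is, for instance, normal.

**Theorem 2.2.** *Fix $v$, $t^*\in[0,1)$, and a law $G$ whose density is bounded away from zero on compact sets. Let $P_{n,\delta}$ be the law of $(Y_1,\dots,Y_n)$ when $v_1=v$ and $v_2=v+\delta$. If $\delta_n=o(\min\{r_n,1\})$, then the total variation distance between $P_{n,0}$ and $P_{n,\delta_n}$ tends to zero.*

Thus no test has asymptotic power above its size against such a change. Taking $t^*=0$ shows that no estimator has error $o_P(\min\{r_n,1\})$ uniformly in $v$. With Corollary 2.1, this shows that the minimax rate is $\min\{r_n,1\}$. In particular, uniformly consistent estimation is possible if and only if $nq^2\to\infty$.

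### 2.3 A test with the power of the oracle

For numbers $S_1,\dots,S_K$ with mean $\bar S$, consider the statistic
$$\frac1{\bar S\sqrt{2K}}\max_{J\le K}\Big|\sum_{l=1}^J(S_l-\bar S)\Big|.\tag{4}$$
An oracle who knows the $B_i$ can compute
$$S^{\rm or}_{ii'}=\frac{n(X_{i'/n}-X_{i/n})^2}{i'-i}$$
for consecutive genuine indices $i<i'$. Let $v_n^{\rm or}$ be the mean of these numbers, and let $T_n^{\rm or}$ be (4) applied to them in time order. When $a=0$ and $H_0$ holds, $v_n^{\rm or}$ is the maximum likelihood estimator based on these increments.

To imitate the oracle, run Steps 1 and 2 with $L=\lceil3\log n\rceil$. Put $D=L\sqrt\Delta$ and
$$\hat\gamma_s(x)=\int_{|y-x|\le D}\Big(\frac{y-x}D\Big)^s\hat H(dy),\qquad s=0,1,2 .$$
For $j<N$, *stretch* $j$ consists of the $5m-k$ indices $i$ with $i(j,0)+k<i\le i(j+1,0)$. It is *used* if
$$A_j(\hat X_j/w)=1,\qquad L^{-1/3}\le|\hat X_j|\le L,\qquad\hat\gamma_0(\hat X_j)\le LD .$$
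An index $i$ in a used stretch $j$ is a *hit* if $z_i=(Y_i-\hat X_j)/D$ lies in $[-1,1]$. Let $\hat q$ be the average, over the used stretches, of the proportion of hits minus $\hat\gamma_0(\hat X_j)$. For a hit, put
$$z_i^{[s]}=z_i^s+\frac{z_i^s\,\hat\gamma_0(\hat X_j)-\hat\gamma_s(\hat X_j)}{\hat q},\qquad s=1,2 .$$
For consecutive hits $i<i'$ in the same stretch with $i'-i\ge1/(L\tilde q)$, define
$$S_{ii'}=\frac{nD^2}{i'-i}\Big(z_i^{[2]}+z_{i'}^{[2]}-2z_i^{[1]}z_{i'}^{[1]}\Big).$$
Let $\check v_n$ be the mean of the $S_{ii'}$, and let $\check T_n$ be (4) applied to them in time order.

**Theorem 2.3.** *Suppose that $nq^3/(\log n)^{80}\to\infty$ and $\sqrt{nq}\,(v_2-v_1)/v_1\to c\in\mathbb R$. Then*
$$\sqrt{nq}\,(\check v_n-v_n^{\rm or})\to0\quad\text{and}\quad\check T_n-T_n^{\rm or}\to0\quad\text{in probability}.$$
*Consequently,*
$$\check T_n\xrightarrow{d}\sup_{0\le t\le1}\Big|W^o_t-\frac c{\sqrt2}\big(\min\{t,t^*\}-tt^*\big)\Big|,$$
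*and under $H_0$ we have $\sqrt{nq}\,(\check v_n/v-1)\xrightarrow{d}N(0,2)$.*

**Remark 3.** The theorem covers every fixed contamination fraction below one. Its range is optimal up to the logarithm. Indeed, if $nq^3\to0$ and $nq\to\infty$, then $(nq)^{-1/2}=o(\min\{r_n,1\})$, so by Theorem 2.2 even the oracle's rate is unattainable.

## 3 Concluding remarks

We have determined what replacement outliers cost in inference on the dispersion parameter. Up to logarithms, they cost no more than missing values when more than $n^{2/3}$ genuine observations remain. Between $n^{1/2}$ and $n^{2/3}$ they slow the rate to $(nq^2)^{-1}$, and at $n^{1/2}$ consistency is lost.

The results concern a fixed time horizon and outliers that are identically distributed and independent of the path. They do not cover the growing horizon of Song (2019), or the path-dependent additive outliers in its simulations. The powers of $L$ were chosen to keep the proofs short. They would need calibration before practical use, and no numerical study is reported here. The exact efficiency constant between the two thresholds remains open.

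## 4 Proofs

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on $n,L,q,v_1,v_2$, and $A\asymp B$ if also $B\lesssim A$. Except in the lower bound, $C$ does not depend on $G$. We abbreviate $\int f\,d\mu$ as $\mu f$. Let $\mathcal F_i$ be generated by $(W_t)_{t\le i/n}$ and $(B_l,V_l)_{l\le i}$. Let $X_{j,b,l}$ be the value of $X$ at the time of $Y_{j,b,l}$, and put $s_j=i(j,0)/n$.

We first remove the drift. Passing to subsequences, we may assume that $v_1$ and $v_2$ converge. Let $X_t=\int_0^t\sqrt{v(s)}\,dW_s$. Since $a$ has linear growth, Girsanov's theorem gives the model with drift by weighting with
$$\mathcal D_n=\exp\Big\{\int_0^1\frac{a(X_t)}{\sqrt{v(t)}}\,dW_t-\frac12\int_0^1\frac{a(X_t)^2}{v(t)}\,dt\Big\}.$$
These densities converge in probability to the density $\mathcal D$ for the limiting parameters. All have mean one, so they converge in $L^1$. Hence convergence and boundedness in probability carry over from the driftless model.

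Weak convergence $U_n\xrightarrow dU$ also carries over, provided that in the driftless model $(U_n,W)\xrightarrow d(U,W)$ with $U$ independent of $W$. To see this, approximate $\mathcal D$ in $L^1$ by bounded continuous functionals of $W$. We therefore take $a=0$ in the upper bounds and verify joint convergence where it is needed. Lemmas 4.1–4.3 assume $L\to\infty$ and $L^6r_n\to0$.

**Lemma 4.1.** *Both $\tilde q/q$ and $q/\tilde q$ are $O_P(1)$.*

*Proof.* Let $H_1,H_2$ be the empirical distributions of the $X_{i/n}$ over the first two pilot segments. Given $X$, the $Y_i$ are independent, and their two empirical distributions have means $(1-q)G+qH_1$ and $(1-q)G+qH_2$. By symmetrization and Lévy's maximal inequality, each is within $O_P(n_0^{-1/2})$ of its mean in the Kolmogorov distance $d_K$. Since $n_0q^2\gtrsim1/(Lr_n)\to\infty$,
$$\tilde q/q=d_K(H_1,H_2)+o_P(1).$$

By scaling, $d_K(H_1,H_2)$ has the law of the distance between the empirical distributions of $(W_{i/n_0})_{i\le n_0}$ and $(W_{1+i/n_0})_{i\le n_0}$. These converge weakly, almost surely, to the occupation measures of $W$ on $[0,1]$ and $[1,2]$. The two measures differ almost surely, because the maxima of $W$ on the two intervals differ. So the distance has an almost surely positive lower limit. It is also at most one. ∎

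For large fixed $K_0$ and large $n$, the event
$$\Big\{K_0^{-1}\le\tilde q/q\le K_0,\quad\sup_{t\le2n_0/n}|X_t|\le L^{-1/3}/4\Big\}$$
has probability as close to one as desired. In the upper bounds we work conditionally on $\mathcal F_{2n_0}$, and all estimates are uniform on this event, with constants depending on $K_0$. Thus $N,m,k$ are nonrandom, $5Nm/n\to1$, and
$$\Delta^{-1}\asymp N\asymp L^{-12}r_n^{-2}\to\infty,\qquad\frac1{kq}\lesssim L^{-8},\qquad\frac{\sqrt\Delta}{kq^2}\lesssim L^{-2}.\tag{5}$$
Given $\mathcal F_{3n_0}$, the density of $X_{s_j}$ is $\lesssim(j\Delta)^{-1/2}$. Hence, for every $f\ge0$ and every $\mathcal F_{3n_0}$-measurable probability measure $\mu$,
$$\frac1N\sum_{j=1}^NE\int f(y-X_{s_j})\,\mu(dy)\lesssim\int f(y)\,dy.\tag{6}$$

Put $x_j=\lfloor X_{s_j}/w\rfloor$ for $j\ge1$, and $x_0=0$. Call cell $x$ *visited* in period $j$ if $X_{j,0,l}\in I_x$ for some $l\le k$.

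**Lemma 4.2.** *(i) The probability that an unvisited cell has an alarm in some period is at most $2Nke^{-L}$.*

*(ii) $N^{-1}\sum_jP\{\hat X_j=wx_j,\ A_j(x_j)=1\}\to1$.*

*Proof.* Let $\mathcal H_j$ be generated by the whole path $X$ and $\mathcal F_{i(j,-1)}$. Given $\mathcal H_j$, the $d_l$ are independent, take values in $\{-1,0,1\}$, and have means $q\{1_{I_x}(X_{j,0,l})-1_{I_x}(X_{j,-1,l})\}$. For an unvisited cell these means are nonpositive, and they remain so after conditioning on the $|d_l|$. Hoeffding's inequality then gives
$$P\{A_j(x)=1\mid\mathcal H_j\}\le e^{-L}P\Big\{\sum_ld_l^2>0\,\Big|\,\mathcal H_j\Big\}.\tag{7}$$
At most $2k$ cells have $\sum_ld_l^2>0$ in a given period. Summing over $x$ and $j$ proves (i).

For (ii), let $\Gamma_j$ be the event that $X_{j,0,l}\in I_{x_j}$ and $X_{j,-1,l}\notin I_{x_j}$ for all $l$. The oscillation of $X$ over a batch is $O_P(\sqrt{k/n})=O_P(w/L)$. The increment $X_{s_j}-X_{s_j-\Delta}$ is Gaussian with standard deviation $\asymp Lw$ and is independent of the past. It therefore exceeds $2w$ in modulus with probability tending to one, and the fractional part of $X_{s_j}/w$ has a bounded density. It follows that $\max_jP(\Gamma_j^c)\to0$.

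On $\Gamma_j$, for the cell $x_j$ and conditionally on $\mathcal H_j$,
$$E\sum_ld_l=kq,\qquad E\sum_ld_l^2\le k\{q+2G(I_{x_j})\}.$$
If this cell has no alarm, then $\sum_ld_l\le kq/2$ or $2L\sum_ld_l^2\ge k^2q^2/4$. By the inequalities of Chebyshev and Markov, this has conditional probability $\lesssim L\{q+G(I_{x_j})\}/(kq^2)$. Using (6) with $\mu=G$, and then (5), we obtain
$$\frac1N\sum_jP\{A_j(x_j)=0\}\lesssim o(1)+\frac{L(q+w)}{kq^2}\to0.\tag{8}$$

By (1), $\pi_j(x_j)\ge C_j^{-1}e^{LA_j(x_j)}\rho(x_j-x_{j-1})\pi_{j-1}(x_{j-1})$. Since $\pi_0(x_0)=1$ and $\pi_N(x_N)\le1$,
$$\sum_j\log C_j\ge L\sum_jA_j(x_j)+\sum_j\log\rho(x_j-x_{j-1}).$$
By Jensen's inequality, $-E\log\rho(x_j-x_{j-1})$ is $\lesssim\log L$ for $j\ge2$ and $\lesssim\log(NL)$ for $j=1$. With (8), this gives $N^{-1}\sum_jE\log C_j\ge L(1-o(1))$. Since $\log C_j\le L+1$, Markov's inequality applied to $L+1-\log C_j$ yields
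$$\frac1N\sum_jP(C_j<e^{L/2})\to0 .$$

Let $C_j'$ be the contribution of the unvisited cells to the sum $C_j$. As $\pi_{j-1}$ is $\mathcal H_j$-measurable, (7) gives $EC_j'\le2$. So $P(C_j'\ge e^{L/2}/2)\le4e^{-L/2}$. On $\Gamma_j$ the only visited cell is $x_j$, and hence $\pi_j(x_j)=1-C_j'/C_j$. This exceeds $1/2$ when $C_j\ge e^{L/2}$ and $C_j'<e^{L/2}/2$, and then $\hat X_j=wx_j$. Together with (8), this proves (ii). ∎

We next show that the trimming works. Call $x\in w\mathbb Z$ *heavy* if $(1-q)GF_x>2L\sqrt\Delta$. Since $\sum_{x\in w\mathbb Z}F_x(y)\lesssim L$ for all $y$, the number of heavy points is $\lesssim\Delta^{-1/2}\le\sqrt n$. For a heavy $x$, Chernoff's bound, applied conditionally on $X$, gives
$$P(\hat HF_x\le L\sqrt\Delta)\le e^{-n_0L\sqrt\Delta/4}\le e^{-\sqrt n/8}.$$
We may therefore redefine $\chi_j$ to be zero also when $\hat X_j$ is heavy. With probability tending to one, this changes no $\chi_j$.

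The residuals will be compared with
$$\xi_j(\theta)=\phi_0(Z_{j,3})-\phi_0(Z_{j,2})-\phi_\theta(Z_{j,2})+\phi_\theta(Z_{j,1}),\qquad Z_{j,b}=\frac{X_{s_j+b\Delta}-X_{s_j}}{\sqrt\Delta}.$$
Write $\|f\|=\sup_\Theta(|f|+|f'|)$.

**Lemma 4.3.** *(i) If $v(t)=v$ throughout period $j$, then $R_j(v)$ and $\xi_j(v)$ have mean zero given $\mathcal F_{i(j,1)}$.*

*(ii) $N^{-1}\sum_jE\|R_j/q-\xi_j\|^2\to0$.*

*Proof.* Both $\chi_j$ and $\hat X_j$ are $\mathcal F_{i(j,1)}$-measurable. Condition on $\mathcal F_{i(j,1)}$ and $X$. The $Y_{j,b,l}$ with $b\ge1$ are then independent, with laws $q\delta_{X_{j,b,l}}+(1-q)G$. The terms involving $G$ cancel in (2). So $R_j(\theta)$ has conditional mean $q\chi_j\tilde\xi_j(\theta)$, where
$$\tilde\xi_j(\theta)=\frac1k\sum_l\{\phi_0(U_{3,l})-\phi_0(U_{2,l})-\phi_\theta(U_{2,l})+\phi_\theta(U_{1,l})\},\qquad U_{b,l}=\frac{X_{j,b,l}-\hat X_j}{\sqrt\Delta}.$$
In case (i), identity (3) shows that $\phi_0(U_{b+1,l})-\phi_v(U_{b,l})$ has mean zero given $\mathcal F_{i(j,b)+l}$, for $b=1,2$. This proves (i) for $R_j$, and the same argument applies to $\xi_j$.

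For (ii), note that $|\partial_\theta^s\phi_\theta(y)|^2\lesssim e^{-|y|}$ for $s\le2$ and $\theta\in\Theta\cup\{0\}$. By (5), the conditional variance of $\partial_\theta^sR_j(\theta)/q$ is therefore
$$\lesssim\chi_j\,\frac{q+(1-q)GF_{\hat X_j}}{kq^2}\le\frac{q+2L\sqrt\Delta}{kq^2}\lesssim\frac1L .$$
Since $\|f\|^2\lesssim\sum_{s\le2}\int_\Theta|f^{(s)}|^2$, we get $E\|R_j/q-\chi_j\tilde\xi_j\|^2\lesssim1/L$.

If $\hat X_j=wx_j$, then $F_{\hat X_j}\le eF_{X_{s_j}}$. By (6), the average over $j$ of $E\hat HF_{X_{s_j}}$ is $\lesssim\sqrt\Delta$. Markov's inequality and Lemma 4.2(ii) thus give $N^{-1}\sum_jP(\chi_j=0)\to0$.

Finally, on $\{\hat X_j=wx_j\}$,
$$|U_{b,l}-Z_{j,b}|\le L^{-1}+|X_{j,b,l}-X_{s_j+b\Delta}|/\sqrt\Delta,$$
and the right side has second moment $\lesssim L^{-2}$. The functions $\phi_\theta$ and $\partial_\theta\phi_\theta$ are uniformly bounded and uniformly Lipschitz. By Lemma 4.2(ii) again, $N^{-1}\sum_jE\|\chi_j\tilde\xi_j-\xi_j\|^2\to0$. ∎

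**Proof of Theorem 2.1.** Over periods with a common value $v$, the $\xi_j$ are i.i.d. and bounded, as are their first two derivatives in $\theta$. By (3) their mean is
$$\Lambda_v(\theta)=\kappa(3v)-\kappa(2v)-\kappa(2v+\theta)+\kappa(v+\theta),\qquad\kappa(u)=(1+u)^{-1/2}.$$
Since $\kappa$ is strictly convex, $\Lambda_v'\le-c_0$ on $\Theta$ for some $c_0>0$ independent of $v$.

(i) Put $M_n(t)=q^{-1}N^{-1/2}\sum_{j\le Nt}R_j(v)$. By Lemma 4.3(i), the variables $R_j(v)/q-\xi_j(v)$ are martingale differences. Doob's inequality and Lemma 4.3(ii) give
$$\sup_t\Big|M_n(t)-N^{-1/2}\sum_{j\le Nt}\xi_j(v)\Big|=o_P(1).$$
The variance of $\xi_j(v)$ tends to some $\tau^2>0$. Moreover, $\xi_j(v)$ is an even function of the increments of $W$ in period $j$, so it is uncorrelated with the total increment over that period. The bivariate invariance principle gives $(M_n,W)\xrightarrow d(\tau W',W)$, where $W'$ is a Wiener process independent of $W$.

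Lemma 4.3(ii) and the law of large numbers give
$$\sup_{t,\theta}\Big|\frac1{qN}\sum_{j\le Nt}R_j'(\theta)-t\Lambda_v'(\theta)\Big|=o_P(1).\tag{9}$$
Hence, with probability tending to one, $\sum_jR_j$ has a unique zero in $\Theta$, and
$$\sqrt N(\hat v_n-v)=-M_n(1)/\Lambda_v'(v)+o_P(1).$$
By (5), this proves the rate. Using (9) once more, we have uniformly in $t$
$$\frac1{q\sqrt N}\sum_{j\le Nt}R_j(\hat v_n)=M_n(t)-tM_n(1)+o_P(1).$$
Lemma 4.3(ii) also gives $q^{-2}N^{-1}\sum_jR_j(\hat v_n)^2\to\tau^2$ in probability. The limit of $T_n$ follows.

(ii) Let $\Psi_1(\theta)$ and $\Psi_2(\theta)$ be the sums of $R_j(\theta)/(qN)$ over the periods entirely before and entirely after $t^*$. The arguments above apply to each group. For $b=1,2$ they give $\Psi_b(v_b)=O_P(N^{-1/2})$, and $\sup_\Theta\Psi_b'\le-c_1$ with probability tending to one, for some $c_1>0$. Whatever the value of $\hat v_n$, it follows that
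$$\max_b|\Psi_b(\hat v_n)|\ge c_1|v_2-v_1|/2-O_P(N^{-1/2}).$$
Each $qN\Psi_b$ is a difference of two partial sums of residuals, and the denominator of $T_n$ is $O_P(q\sqrt N)$. Since $\sqrt N|v_2-v_1|\to\infty$, we conclude that $T_n\to\infty$. ∎

**Proof of Corollary 2.1.** Suppose that for every $L$ some $(n,q,G,v)$ violates the bound. Since $|\hat v_n-v|\le2\overline v$, these configurations satisfy $L^7r_n\le2\overline v$. So $L^6r_n\to0$ and $n\to\infty$ as $L\to\infty$. Along this sequence Theorem 2.1 gives $\hat v_n-v=O_P(L^6r_n)=o_P(L^7r_n)$, a contradiction. ∎

The lower bound rests on the next lemma, which shows that a sufficiently short bridge carries bounded information about the dispersion, even if it holds many genuine observations. Let $d_H$ denote the Hellinger distance and $g$ the density of $G$.

**Lemma 4.4.** *Fix $R>0$, and suppose that $g\ge g_R>0$ on $[-R,R]$. Let $X$ be a Brownian bridge on $[0,\lambda/n]$, for an integer $\lambda\ge2$, with variance parameter $u$ and arbitrary fixed end values. Given $X$, let $Y_1,\dots,Y_{\lambda-1}$ be independent with laws*
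$$G+q\,1\{|X_{i/n}|\le R\}(\delta_{X_{i/n}}-G),\tag{10}$$
*and let $Q_u$ be their joint law. There are constants $c_R,C_R>0$, depending only on $g_R,\underline v,\overline v$, such that if $\lambda\le c_R/(nq^4)$, then*
$$d_H^2(Q_u,Q_{u'})\le C_R(u-u')^2\qquad\text{for }u,u'\in\Theta .$$

*Proof.* For $\alpha\subset\{1,\dots,\lambda-1\}$, let $p_{\alpha,u}$ be the density of $(X_{i/n})_{i\in\alpha}$, and put
$$\psi_{\alpha,u}(y)=p_{\alpha,u}(y_\alpha)\prod_{i\in\alpha}\frac{1\{|y_i|\le R\}}{g(y_i)},\qquad\psi_{\emptyset,u}=1 .$$
Let $G_i$ denote integration of the $i$th coordinate against $G$, and let $\Pi_\alpha=\prod_{i\in\alpha}(\mathrm{Id}-G_i)$. Expanding the product of the measures (10) and averaging over $X$, we find that $Q_u$ has density
$$f_u=\sum_\alpha q^{|\alpha|}\,\Pi_\alpha\psi_{\alpha,u}$$
with respect to $G^{\otimes(\lambda-1)}$. This is a finite sum of functions smooth in $u$. In $L^2(G^{\otimes(\lambda-1)})$ its terms are orthogonal, and each $\Pi_\alpha$ is an orthogonal projection. Hence
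$$\|\partial_u^sf_u\|_2^2\le1+\sum_{h\ge1}\Big(\frac{q^2}{g_R}\Big)^h\sum_{|\alpha|=h}\int(\partial_u^sp_{\alpha,u})^2\,dy_\alpha .\tag{11}$$

Let $u\in\Theta'=[\underline v/4,4\overline v]$, $s\le3$ and $|\alpha|=h$. We can write $p_{\alpha,u}=c_\alpha u^{-h/2}e^{-\mathcal Q/(2u)}$, where $\mathcal Q\ge0$ is a quadratic function that does not involve $u$. Thus $|\partial_u^sp_{\alpha,u}|\lesssim(h+\mathcal Q)^3p_{\alpha,u}$. Under the probability density proportional to $p_{\alpha,u}^2$, the variable $2\mathcal Q/u$ is $\chi^2_h$. Therefore
$$\int(\partial_u^sp_{\alpha,u})^2\lesssim h^6\int p_{\alpha,u}^2=h^6\Big(\frac n{4\pi u}\Big)^{h/2}\Big(\frac\lambda{\lambda_0\cdots\lambda_h}\Big)^{1/2},$$
where $\lambda_0,\dots,\lambda_h$ are the spacings of $\{0\}\cup\alpha\cup\{\lambda\}$.

One spacing is at least $\lambda/(h+1)$, and its position and the other $h$ spacings determine $\alpha$. Since $\sum_{d\le\lambda}d^{-1/2}\le2\sqrt\lambda$, the last factor sums over $\alpha$ to at most $(h+1)^{3/2}(2\sqrt\lambda)^h$. Substituting in (11) gives, for small $c_R$,
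$$\|\partial_u^sf_u\|_2^2\lesssim1+\sum_{h\ge1}h^8\Big(\frac{nq^4\lambda}{\pi u\,g_R^2}\Big)^{h/2}\lesssim1.\tag{12}$$

It remains to pass to square roots. Put $\eta=\underline v/4$ and $K(y)=\sup_{u\in\Theta'}\{|\partial_u^2f_u(y)|+f_u(y)/\eta^2\}$. For almost every $y$, we have $f_u(y)\ge0$ for all $u$. So for $u\in\Theta$ and $0<t\le\eta$,
$$0\le f_{u\pm t}\le f_u\pm t\,\partial_uf_u+Kt^2/2 .$$
Take $t=\sqrt{f_u/K}\le\eta$, or let $t\downarrow0$ if $f_u=0$. This gives $|\partial_uf_u|\le\frac32\sqrt{Kf_u}$, and hence
$$|\sqrt{f_u}-\sqrt{f_{u'}}|\le\sqrt K\,|u-u'| .$$
Finally, $K\lesssim\sum_{s\le3}\int_{\Theta'}|\partial_u^sf_u|\,du$, and the mean of the right side is bounded by (12). ∎

**Proof of Theorem 2.2.** Adding information to the data cannot decrease the total variation distance. Fix $\eta>0$.

Under both hypotheses, the Girsanov densities converge in $L^1$ to the same $\mathcal D$. Approximate $\mathcal D$ within $\eta$ in $L^1$ by a bounded continuous function $\Phi$ of finitely many values of $X$. Round the corresponding times to the sampling grid, and add these values of $X$ to the data. The distance between the two laws with drift is then at most $2\eta+o(1)$ plus $2\sup|\Phi|$ times the distance without drift. It therefore suffices to treat $a=0$, with $O(1)$ grid values of $X$ revealed. We give two bounds.

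For the first, reveal all $B_i$ and $V_i$. The remaining information consists of $\sum_iB_i+O(1)$ independent Gaussian increments. Each contributes $\lesssim\delta_n^2$ to the squared Hellinger distance, which is subadditive over products. Hence
$$d_H^2\lesssim(1+nq)\,\delta_n^2.\tag{13}$$

For the second, keep the $B_i$ and $V_i$ hidden. Modify the model by setting $Y_i=V_i$ whenever $|X_{i/n}|>R$. This changes each law by at most $P(\sup_t|X_t|>R)$ in total variation, which is uniformly small for large $R$. Reveal $X_{i/n}$ for $i$ in a set $\mathcal I$ that contains $0,n,\lfloor nt^*\rfloor,\lceil nt^*\rceil$ and the $O(1)$ indices above, and whose spacings are at most $\max\{1,c_R/(nq^4)\}$. We can take $|\mathcal I|\lesssim1+n^2q^4$, with a constant depending on $R$.

The laws of the revealed values have squared Hellinger distance $\lesssim|\mathcal I|\delta_n^2$. Given these values, the $Y_i$ with $i\in\mathcal I$ have the same law under both hypotheses. The observations in the gaps of $\mathcal I$ form independent blocks, and $v(t)$ is constant on every gap that contains an observation. So Lemma 4.4 applies to each block. By the triangle inequality, changing first the conditional law and then the law of the revealed values, the modified models satisfy
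$$d_H^2\lesssim(1+n^2q^4)\,\delta_n^2.\tag{14}$$

Since $\min\{nq,n^2q^4\}\le4r_n^{-2}$, the smaller of the bounds (13) and (14) tends to zero. Letting $R\to\infty$ and then $\eta\to0$ completes the proof. ∎

**Proof of Theorem 2.3.** Put $\ell=(nq)^{-1/2}$ and $\varepsilon=\ell/q=(nq^3)^{-1/2}$. Then $r_n\asymp\ell$, so Lemmas 4.1 and 4.2 apply, and
$$\varepsilon=o(L^{-40}),\qquad D\asymp L^7\ell,\qquad LD/q\asymp L^8\varepsilon .$$
Let $\mathcal P$ be the set of pairs for which $S_{ii'}$ is defined. For these pairs $nD^2/(i'-i)\lesssim L^{15}$. Let $\mathcal P^{\rm or}$ be the set of pairs of consecutive genuine indices. We use the formula for $S^{\rm or}_{ii'}$ for arbitrary $i<i'$.

Unconditionally, the oracle pairs with $i\le2n_0$ number $o_P(nq)$, and they contribute $o_P(\sqrt{nq})$ to the partial sums of $S^{\rm or}_{ii'}-v_1$. We delete them from $\mathcal P^{\rm or}$ and condition on $\mathcal F_{2n_0}$ as before. Define $\gamma_s(x)$ like $\hat\gamma_s(x)$, with $(1-q)G$ in place of $\hat H$.

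*Step 1: the used stretches.* The following three statements hold with probability tending to one.

- No unvisited cell has an alarm. This is Lemma 4.2(i).
- We have $|X_t-X_s|\le D/4$ whenever $s,t\ge3n_0/n$ and $|t-s|\le5\Delta$. The probability of failure is $\lesssim Ne^{-c_2L^2}$ for some $c_2>0$.
- For all $s\le2$ and all $x\in w\mathbb Z$ with $L^{-1/3}\le|x|\le L$,
$$|\hat\gamma_s(x)-\gamma_s(x)|\lesssim\sqrt{\gamma_0(x)L/n_0}+L/n_0 .$$

For the third statement, note that with probability tending to one, $|X_t|\le L^{-1/3}/2$ throughout the pilot sample. No genuine pilot observation is then within $D$ of such an $x$. Given $X$, the variable $\hat\gamma_s(x)$ is thus an average of independent terms bounded by one, with mean $\gamma_s(x)$ and variance at most $\gamma_0(x)$. Bernstein's inequality, with a union bound over $O(L^2\sqrt n)$ points, gives the claim.

By the first two statements, the path stays within $D$ of $\hat X_j$ during every used stretch. By the third, every used stretch satisfies
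$$\gamma_0(\hat X_j)\le2LD,\qquad|\hat\gamma_s(\hat X_j)-\gamma_s(\hat X_j)|\lesssim L^{3/2}\sqrt{D/n}\asymp L^5q\ell\sqrt\varepsilon.\tag{15}$$
We may therefore make two changes that have no effect with probability tending to one. We add $\gamma_0(\hat X_j)\le2LD$ to the conditions for a stretch to be used, and we count every genuine index of a used stretch as a hit.

Whether a stretch is used is decided before it starts. Given the past, the hit indicators of a used stretch are now i.i.d. and independent of $X$, with success probability $p_j=q+\gamma_0(\hat X_j)\le2q$. The expected proportion of unused stretches tends to zero. This follows from Lemma 4.2(ii), the tightness of $\sup_t|X_t|$, and Markov's inequality combined with (6) for $\mu=\hat H$, $G$ and $\delta_0$.

*Step 2: the estimated constants.* The sum of the centered hit counts is a martingale with variance at most $2nq$. With (15), this gives $\hat q/q-1=O_P(\ell)$. Uniformly over the used stretches,
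$$|\hat\gamma_s/\hat q-\gamma_s/q|=O_P(L^5\ell\sqrt\varepsilon+L^8\ell\varepsilon)=O_P(L^5\ell\sqrt\varepsilon).$$
Let $S^*_{ii'}$ be $S_{ii'}$ computed with $\gamma_s$ and $q$ in place of $\hat\gamma_s$ and $\hat q$. Then $\max_{\mathcal P}|S_{ii'}-S^*_{ii'}|=O_P(L^{20}\ell\sqrt\varepsilon)=o_P(\ell)$. Since $|\mathcal P|=O_P(nq)$,
$$\sum_{\mathcal P}|S_{ii'}-S^*_{ii'}|=o_P(\sqrt{nq}).$$

*Step 3: the outlying hits.* Condition on $X$, on the observations before a used stretch $j$, and on the positions of its hits. Put $u_i=(X_{i/n}-\hat X_j)/D$. The $z_i$ are then independent, with $Ez_i^s=(qu_i^s+\gamma_s)/p_j$. With the true constants, $z_i^{[s]}=(p_jz_i^s-\gamma_s)/q$, which has mean $u_i^s$. Hence $S^*_{ii'}$ has conditional mean exactly $S^{\rm or}_{ii'}$.

If the path stays within $D$ of $\hat X_j$ during the stretch, then $|z_i^{[s]}-u_i^s|\lesssim1\{B_i=0\}+\gamma_0/q$. The conditional variance of $S^*_{ii'}$ is then
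$$\lesssim L^{30}\gamma_0/q\lesssim L^{38}\varepsilon\to0 .$$
Multiply $S^*_{ii'}-S^{\rm or}_{ii'}$ by the indicator of this event, and rank the pairs in time order. Pairs whose ranks have the same parity share no endpoint. Each parity class therefore forms a martingale difference sequence for the filtration that starts from $X$ and reveals, in each stretch, first the hit positions and then their values. By Doob's inequality, the partial sums of $S^*_{ii'}-S^{\rm or}_{ii'}$ over $\mathcal P$ are uniformly $o_P(\sqrt{nq})$.

*Step 4: the two sets of pairs.* The expected number of outlying hits is at most $2nLD=o(nq)$. Every pair in $\mathcal P\setminus\mathcal P^{\rm or}$ has such a hit as an endpoint. A pair $(i,i')\in\mathcal P^{\rm or}\setminus\mathcal P$ has one of four properties:

- $i$ lies outside the used stretches;
- $i$ is the last genuine index of its stretch;
- an outlying hit lies between $i$ and $i'$;
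- $i'-i<1/(L\tilde q)$.

The expected numbers of such pairs are $o(nq)$, at most $N$, $o(nq)$ and $O(nq/L)$, respectively. Hence $E|\mathcal P\triangle\mathcal P^{\rm or}|=o(nq)$.

Let $\bar v_{ii'}$ be the average of $v(t)$ over $[i/n,i'/n]$. By Itô's formula,
$$S^{\rm or}_{ii'}-\bar v_{ii'}=\frac{2n}{i'-i}\int_{i/n}^{i'/n}(X_t-X_{i/n})\,dX_t .$$
Enlarge the filtration of $W$ at time zero by all the $B_i$ and $V_i$. Then $W$ remains a Wiener process, and membership of $(i,i')$ in $\mathcal P$ and in $\mathcal P^{\rm or}$ is known at time $i/n$. Within each of $\mathcal P\setminus\mathcal P^{\rm or}$ and $\mathcal P^{\rm or}\setminus\mathcal P$, the time intervals do not overlap, and every term has conditional variance $2\bar v_{ii'}^2$. By Doob's inequality, the partial sums of $S^{\rm or}_{ii'}-\bar v_{ii'}$ over either set are uniformly $o_P(\sqrt{nq})$. The same holds with $v_1$ in place of $\bar v_{ii'}$, because $|\bar v_{ii'}-v_1|\lesssim\ell$.

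*Step 5: conclusion.* Steps 2–4 give
$$\max_{J\le n}\Big|\sum_{\mathcal P:\,i'\le J}(S_{ii'}-v_1)-\sum_{\mathcal P^{\rm or}:\,i'\le J}(S^{\rm or}_{ii'}-v_1)\Big|=o_P(\sqrt{nq}).$$
The numbers of terms in the two sums differ by $o_P(nq)$, uniformly in $J$. The oracle sums are uniformly $O_P(\sqrt{nq})$, and $|\mathcal P^{\rm or}|/(nq)\to1$ in probability. The two equivalences now follow from the form of the mean and of (4).

Finally, consider the oracle without conditioning on the pilot sample. Given $(B_i)$, its terms are $\bar v_{ii'}\zeta_{ii'}^2$, where the $\zeta_{ii'}$ are i.i.d. standard normal. Each $\zeta_{ii'}^2-1$ is uncorrelated with the corresponding increment of $W$, and the $J$th genuine time is $J/(nq)+o_P(1)$ uniformly in $J$. The invariance principle therefore shows that the oracle partial sums of $S^{\rm or}_{ii'}-v_1$, divided by $v_1\sqrt{2nq}$, converge jointly with $W$ to
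$$W'_t+\frac c{\sqrt2}(t-t^*)_+,$$
where $W'$ is a Wiener process independent of $W$. This gives both limit laws. ∎
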